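# On the number of false variables selected by LASSO with scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse modeling by LASSO requires a choice of the regularization parameter, and criteria based on prediction error tend to keep too many variables. Hagiwara attributed this to shrinkage bias. He proposed to multiply the LASSO fit by a data-dependent scalar and to minimize SURE (Stein's Unbiased Risk Estimate) of the scaled fit. In this article, we ask how many false variables this procedure selects. We derive the limit law of this number, with and without scaling, as the number $m$ of candidates grows. The result holds for every well-conditioned design with $m^{o(1)}$ true variables, under standard conditions for support recovery. When the number of true variables is bounded, plain LASSO selects about $(2\log m)^2\xi$ false ones, where $\xi$ is the time of the maximum of a Brownian motion with drift $-1$. With scaling, the order becomes $\min\{\|\mu\|^{4/3},\log^2m\}$, where $\mu$ is the mean vector in units of the noise. Thus scaling gives a much sparser model at moderate signals, and this advantage disappears at strong ones. The advantage comes from a quadratic penalty on model size that is hidden in the criterion.

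## 1. Introduction

LASSO [2] is a standard tool of sparse modeling, and SURE gives an analytic criterion for its regularization parameter [3]. Prediction-based tuning is known to conflict with variable selection. In fixed dimension, [4] showed that it does not recover the true model consistently. In [5], the number of noise variables at the best parameter was shown to diverge with the dimension. The poor behavior of SURE at very sparse signals was observed in [6]. Later work gave consistency under larger penalties [7], upper bounds on the model size under cross validation [8], and variance formulas for SURE [9]. For Gaussian designs with a proportional number of true variables, false discoveries and parameter tuning were analyzed in [10, 11].

Hagiwara [1] argued that shrinkage bias is what makes a good sparse model look bad to such a criterion. He expanded the LASSO fit by its least squares multiplier $\hat\alpha$, derived SURE for the result, and found in simulations that it selects sparser models. That finding was left without a theory. Recent analyses of corrected LASSO fits, such as [12], concern prediction at a given parameter value.

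In this article, we determine how many false variables the two criteria select when they are minimized over the whole LASSO path. Put $L=2\log m$ and let $s$ be the number of true variables. A single limit theorem gives the following picture.

- For bounded $s$, plain LASSO selects of order $L^2$ false variables. Scaling reduces this to order $\|\mu\|^{4/3}$ when $\|\mu\|^2\ll L^3$, which can be as small as $L^{2/3}$. When $\|\mu\|^2\gg L^3$, the two methods have the same limit law.
- The constant multiplier that best removes the bias still leaves order $L^2$. The reduction is therefore not explained by bias removal.
- For $s\gg L$ and unequal coefficients of order $\sqrt L$, scaling typically reduces the count from order $sL$ to order $s\sqrt L$.
- Neither method selects the true model. The false discovery proportion of plain LASSO tends to one. With scaling it can tend to zero, and we give a necessary and sufficient condition for this.

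To our knowledge, the limit law is new even for plain LASSO with an orthonormal design. Several tools in the proof are known. Exponential spacings between transition points underlie the covariance test [13]. We also use normal comparison for Gaussian extremes [14], the primal-dual witness argument [15], and cube root asymptotics [16].

Section 2 defines the criteria and states the assumptions. Section 3 proves the limit theorem, and Section 4 works out the cases above. Section 5 concludes.

## 2. LASSO with scaling

### 2.1. Regression problem and criteria

We observe $y=\mu+\varepsilon$, where $\mu=X\beta$ and $\varepsilon\sim N(0,I_n)$. The columns $x_1,\dots,x_m$ of $X$ are linearly independent, as in [1], and have unit length. We write $G=X'X$. The support of $\beta$ is $S$, with $s=|S|\ge1$. Let $P$ be the projection onto the span of $X_S$, and let $P^\perp=I-P$.

The LASSO estimator $\hat\beta_\lambda$ minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$, and its fit is $\hat\mu_\lambda=X\hat\beta_\lambda$. It has $k_\lambda$ non-zero coefficients, of which $V_\lambda$ lie outside $S$. Let $\tau$ be an estimate of the noise variance, and put $\hat\alpha_\lambda=y'\hat\mu_\lambda/\|\hat\mu_\lambda\|^2$. Up to normalization, the criteria of [3] and [1] are

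$$
\begin{aligned}
Q^{\rm las}(\lambda)&=\|y-\hat\mu_\lambda\|^2+2\tau k_\lambda,\\
Q^{\rm sca}(\lambda)&=\|y-\hat\alpha_\lambda\hat\mu_\lambda\|^2+2\tau\{1+\hat\alpha_\lambda(k_\lambda-1)\}.
\end{aligned}
$$

Both equal $\|y\|^2$ when $\hat\mu_\lambda=0$. The small stabilizing constant that [1] adds to the numerator and denominator of $\hat\alpha_\lambda$ is set to zero here.

We write $Q$ for either criterion and $\hat\lambda$ for any minimizer over $\lambda\ge0$. The proof shows that one exists with probability tending to one. Our object is $V=V_{\hat\lambda}$.

### 2.2. Some facts on the scaled estimate

**Lemma 1.** *Let $H$ be an orthogonal projection, let $q$ lie in its range, and let $w_\lambda=Hy-\lambda q\ne0$. Put*

$$
r_\lambda=\|w_\lambda\|,\quad p_\lambda=\frac{y'w_\lambda}{r_\lambda},\quad \alpha_\lambda=\frac{p_\lambda}{r_\lambda},\quad \theta_\lambda=\|q\|^2-\frac{(q'w_\lambda)^2}{r_\lambda^2}.
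$$

*Then $r_\lambda^2\theta_\lambda$ does not depend on $\lambda$, and*

$$
\alpha_\lambda=1+\frac{\lambda q'w_\lambda}{r_\lambda^2},\qquad
\|y-\alpha_\lambda w_\lambda\|^2=\|y\|^2-p_\lambda^2=\|y-Hy\|^2+\lambda^2\theta_\lambda,
$$

$$
\frac{dr_\lambda}{d\lambda}=-\frac{q'w_\lambda}{r_\lambda},\qquad
\frac{dp_\lambda}{d\lambda}=-\frac{\lambda\theta_\lambda}{r_\lambda},\qquad
\frac{d\alpha_\lambda}{d\lambda}=\frac{\alpha_\lambda(\alpha_\lambda-1)}{\lambda}-\frac{\lambda\theta_\lambda}{r_\lambda^2}.
$$

*Proof.* The product $r_\lambda^2\theta_\lambda$ is the Gram determinant of $(q,w_\lambda)$, which equals that of $(q,Hy)$. The first display follows by projecting $Hy=w_\lambda+\lambda q$ on $w_\lambda$. With $t=q'w_\lambda/r_\lambda$, we have $p_\lambda=r_\lambda+\lambda t$, $dr_\lambda/d\lambda=-t$ and $dt/d\lambda=-\theta_\lambda/r_\lambda$. These give the derivatives. ∎

The LASSO path is continuous. Between transition points it has the form in Lemma 1, where $H$ projects on the active columns and $q'w_\lambda=\|\hat\beta_\lambda\|_1$. For fixed $\lambda$, the map $y\mapsto\hat\mu_\lambda$ is 1-Lipschitz with derivative $H$ almost everywhere [3]. It follows that $\hat\alpha_\lambda\ge1$, that $\|\hat\mu_\lambda\|$ is non-increasing in $\lambda$, and that both residual sums of squares are non-decreasing.

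Completing the square gives

$$
Q^{\rm sca}(\lambda)=\|y\|^2+2\tau-\frac{\{y'\hat\mu_\lambda-\tau(k_\lambda-1)\}^2}{\|\hat\mu_\lambda\|^2}+\frac{\tau^2(k_\lambda-1)^2}{\|\hat\mu_\lambda\|^2}.\tag{1}
$$

The first three terms are the minimum of $\|y-a\hat\mu_\lambda\|^2+2\tau\{1+a(k_\lambda-1)\}$ over $a$. The last term is the price of using $\hat\alpha_\lambda$, which overshoots that minimizer. It acts as a quadratic penalty on model size.

### 2.3. Assumptions and parameters

We let $m\to\infty$, and $n$, $X$ and $\beta$ may depend on $m$. Put $L=2\log m$ and $d=G_{SS}^{-1}\operatorname{sgn}\beta_S$. For fixed $\rho,\gamma\in(0,1)$, we assume the following.

- **(A1)** The eigenvalues of $G$ lie in $[\rho,1/\rho]$.
- **(A2)** $s=m^{o(1)}$, and $\|G_{SS}^{-1}X_S'x_j\|_1\le1-\gamma$ for $j\notin S$.
- **(A3)** $|\beta_j|\ge\{(1+\gamma)|d_j|+\gamma\}\sqrt L$ for $j\in S$.
- **(A4)** $\tau=1+o_P(1/L)$.

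Conditions (A2) and (A3) are incoherence and signal strength conditions of the usual kind [15]. They ensure that the true model is on the path. For an orthonormal design, (A3) reads $|\beta_j|\ge(1+2\gamma)\sqrt{2\log m}$. The residual variance of the full model satisfies (A4) when $n-m\gg L^2$. It is the zero-ridge limit of the estimator used in [1].

Below, $c$ and $C$ are positive constants depending only on $\rho$ and $\gamma$. We abbreviate "with probability tending to one" to "w.h.p."

From now on, $q=X_Sd$, and $w_\lambda,r_\lambda,p_\lambda,\alpha_\lambda,\theta_\lambda$ refer to Lemma 1 with $H=P$. Their noiseless versions at $\lambda=\sqrt L$ are

$$
\bar\mu=\mu-\sqrt L\,q,\qquad r=\|\bar\mu\|,\qquad \alpha=\frac{\mu'\bar\mu}{r^2},\qquad \theta=\|q\|^2-\frac{(q'\bar\mu)^2}{r^2}.
$$

The squared bias of $\bar\mu$ is $L\|q\|^2$. The best multiplier $\alpha$ reduces it to $L\theta$. By (A1) and (A3),

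$$
\|q\|^2\asymp s,\quad q'\bar\mu\ge\gamma s\sqrt L,\quad r^2\ge csL,\quad r\asymp\|\mu\|,\quad 0<\alpha-1\le\frac{\sqrt L\|q\|}{r}\le C.\tag{2}
$$

Each criterion has three parameters.

| Criterion | $\kappa$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $Q^{\rm las}$ | $\lVert q\rVert^2$ | $1/L$ | $0$ |
| $Q^{\rm sca}$ | $\theta+s\alpha(\alpha-1)/L$ | $\alpha/L+s/(\alpha r^2)$ | $1/(2\alpha r^2)$ |

Define $N$ as the unique positive root of

$$
b_1N+b_2N^2=\sqrt N+\kappa,\tag{3}
$$

and let $\Lambda$ be the common value of the two sides. By (2), we have $b_1\asymp1/L$, $b_2\le C/L$ and $\kappa\le Cs\le Cr^2$. Hence

$$
cL^{2/3}\le N\le C(L^2+\kappa L),\qquad b_2N\le C.\tag{4}
$$

## 3. Model selection under scaling

Let $\nu(\lambda)=2(m-s)\{1-\Phi(\lambda)\}$, where $\Phi$ is the standard normal distribution function. Put $K=sL^5$, and define $\lambda_-$ by $\nu(\lambda_-)=K$. Then $\lambda_-=(1-o(1))\sqrt L$ and $\nu(\sqrt L)\asymp L^{-1/2}$.

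We study the criteria below, inside and above the window $\mathcal I=[\lambda_-,\sqrt L]$. Throughout, $z_j=x_j'\varepsilon$, and ${\rm soft}_\lambda$ denotes soft thresholding.

### 3.1. Small regularization parameters

**Lemma 2.** *W.h.p., for all $0\le\lambda\le\lambda_-$ and all $a\ge1$, we have $\hat\mu_\lambda\neq0$ and*

$$
\|y-a\hat\mu_\lambda\|^2+2\tau a(k_\lambda-1)\ge\|\varepsilon\|^2+csL^4 .
$$

*Proof.* Write $h=\hat\mu_\lambda-\mu$ and $k=k_\lambda$.

*Step 1: the loss is large.* Let $\eta=L^{-1/2}$ and $\mathcal N(t)=\#\{j:|z_j|>t\}$. The optimality conditions say that $|z_j-x_j'h|\le\lambda$, with equality for active $j$. Since $\sum_j(x_j'h)^2\le\|h\|^2/\rho$,

$$
\mathcal N(\lambda+\eta)\le L\|h\|^2/\rho,\qquad k\le\mathcal N(\lambda-\eta)+L\|h\|^2/\rho.
$$

For $0\le t\le\lambda_-+2\eta$, the sum $\sum_j\min\{1,(|z_j|-t)_+/\eta\}$ lies between $\mathcal N(t+\eta)$ and $\mathcal N(t)$. Its mean is of order $\nu(t)\ge cK$. By the Gaussian Poincaré inequality, its variance is at most $CL\nu(t)$.

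Apply Chebyshev's inequality at the $O(L)$ multiples of $\eta$ in this range. Outside an event of probability $O(L^2/K)$, we get $\mathcal N(\lambda\pm\eta)\asymp\nu(\lambda)$ for all $\lambda\le\lambda_-$. Therefore

$$
\|h\|^2\ge csL^4,\qquad k\le CL\|h\|^2.\tag{5}
$$

*Step 2: a bound on a grid.* Fix $\lambda>0$ and $t=L^{-2}$. The map $\varepsilon\mapsto\varepsilon-th$ is a bi-Lipschitz bijection with Jacobian $(1-t)^k$. The Gaussian change of variables formula gives

$$
\mathbb E\big[(1-t)^k\exp(t\varepsilon'h-t^2\|h\|^2/2)\big]=1.
$$

By Markov's inequality, w.h.p. the integrand is at most $m^{20}$ at all positive grid points $\lambda_--im^{-10}$, $i\ge0$. At these points,

$$
\varepsilon'h\le k+tk+t\|h\|^2/2+10L^3\le k+C\|h\|^2/L,\tag{6}
$$

where the last step uses (5).

*Step 3: between grid points.* Put $g=\hat\beta_\lambda+X'(y-\hat\mu_\lambda)$. Then $\hat\beta_\lambda={\rm soft}_\lambda(g)$, and $X'y=g+(G-I)\,{\rm soft}_\lambda(g)$. The latter map is a Lipschitz bijection. Its Jacobian is $\det G_{AA}$, where $A=\{j:|g_j|>\lambda\}$.

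So $g$ has density proportional to $\det G_{AA}\,e^{-R^2/2}$, where $R=\|G^{-1/2}X'\varepsilon\|$ is a $C$-Lipschitz function of $g$. Adding an index to $A$ multiplies the determinant by a number in $[\rho,1]$. Thus, at a point with $R\le m$, moving two coordinates by at most $1/m$ changes the density by a bounded factor. Conditioning on the other coordinates gives, for $i\ne j$,

$$
\mathbb P\big(\,||g_i|-\lambda|\le m^{-9},\ ||g_j|-\lambda|\le m^{-9},\ R\le m\big)\le Cm^{-16}.
$$

We have $R\le m$ w.h.p. By a union bound, w.h.p. no grid point has two such coordinates. Both $g$ and $h$ are $C\sqrt m$-Lipschitz in $\lambda$. On passing to the nearest grid point, $k$ therefore changes by at most one, while $\varepsilon'h$ and $\|h\|$ change by $o(1)$. Hence the final bound in (6) holds for all $\lambda\le\lambda_-$.

*Step 4: the multiplier.* The optimality conditions on $S$ give $\|Ph\|\le\|P\varepsilon\|+\lambda\sqrt{s/\rho}$, which is $o_P(\|h\|)$ by (5). So $\hat\mu_\lambda\ne0$, and $\ell=\|a\hat\mu_\lambda-\mu\|$ satisfies $\ell\ge a\|P^\perp h\|\ge a\|h\|/2$.

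Since $a\hat\mu_\lambda-\mu=ah+(a-1)\mu$, we also have $(a-1)\|\mu\|\le3\ell$. The left side in the lemma equals

$$
\|\varepsilon\|^2+\ell^2-2a(\varepsilon'h-\tau k+\tau)-2(a-1)\varepsilon'\mu .
$$

By (5), (6) and (A4), the third term is at least $-o_P(\ell^2)$. The fourth is $O_P(\ell)$. Both bounds are uniform in $\lambda$ and $a$, and $\ell^2\ge csL^4$. ∎

### 3.2. Regularization parameters near the universal threshold

Inside the window, the false variables behave as if they were orthogonal.

**Lemma 3.** *On an enlarged probability space, there are independent standard normal variables $\zeta_j$, $j\notin S$, for which the following hold w.h.p.*

1. *$V_\lambda=0$ for all $\lambda\ge\sqrt L$.*
2. *For $\lambda_-\le\lambda\le(1+\gamma)\sqrt L$, all variables in $S$ are active with correct signs. Hence $\hat\mu_\lambda=w_\lambda+f_\lambda$, where $f_\lambda=P^\perp\hat\mu_\lambda$.*
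3. *Uniformly on $\mathcal I$, with $\Delta_j=(|\zeta_j|-\lambda)_+$,*

$$
|V_\lambda-\#\{j:\Delta_j>0\}|\le1,\quad \|f_\lambda\|^2=\sum_j\Delta_j^2+o(1/L),\quad \varepsilon'f_\lambda=\sum_j|\zeta_j|\Delta_j+o(1/L).
$$

*Proof.* *Step 1: coupling.* Put $u=3\lambda_--2\sqrt L-1=(1-o(1))\sqrt L$ and $\delta=K^{-3}$. Cut the real line into cells at the points $\pm(u+i\delta)$, $0\le i\le\lceil\sqrt L/\delta\rceil$. There are $m^{o(1)}$ cut points.

Let $\varphi_t$ be the centered normal density with covariance $I+t(G_{S^cS^c}-I)$. Plackett's identity states that $\partial_t\varphi_t=\sum_{i<j}G_{ij}\partial_i\partial_j\varphi_t$. Integrate this over any union of products of cells, first in coordinates $i$ and $j$. Only values at pairs of cut points remain, with bounded coefficients. Also, $|G_{ij}|\le1-\rho$ for $i\ne j$.

Consequently, the total variation distance between the cell labels of $(z_j)_{j\notin S}$ and those of independent normals is at most

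$$
m^{o(1)}\sum_{i<j}|G_{ij}|\exp\{-u^2/(1+|G_{ij}|)\}.
$$

We have $\sum_jG_{ij}^2\le1/\rho$. The pairs with $|G_{ij}|\le1/4$ therefore contribute at most $m^{3/2-8/5+o(1)}$. The remaining $O(m)$ pairs contribute at most $m^{1-2/(2-\rho)+o(1)}$. Both bounds tend to zero. We can thus choose the $\zeta_j$ so that, w.h.p., each lies in the same cell as $z_j$.

*Step 2: large scores are isolated.* The set $E=\{j\notin S:|\zeta_j|>u\}$ contains each index independently with probability $m^{-1+o(1)}$. Call $i$ and $j$ neighbors if $|G_{ij}|>m^{-1/10}$, allowing $i=j$. Each index has at most $Cm^{1/5}$ neighbors.

First moment bounds show that w.h.p. $|E|=m^{o(1)}$, no index has two neighbors in $E$, and no index of $S$ has a neighbor in $E$. Hence

$$
\sum_{i\in E}|G_{ij}|\le2\ \text{ for all }j,\qquad \|Px_j\|\le m^{-1/10+o(1)}\ \text{ for }j\in E.\tag{7}
$$

The deterministic set $S^+=\{j\notin S:\|Px_j\|>1/K\}$ has at most $sK^2/\rho=m^{o(1)}$ elements. Let $\tilde\beta$ be the least squares estimator on $S$. Gaussian tail bounds give, w.h.p.,

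$$
\begin{gathered}
\max_{j\in S^+}|x_j'P^\perp\varepsilon|+\|\tilde\beta-\beta_S\|_\infty=o(\sqrt L),\qquad \|P\varepsilon\|\le\sqrt{sL},\\
\max_{j\notin S}\,(|z_j|\vee|\zeta_j|)\le\sqrt L-L^{-1/2}.
\end{gathered}\tag{8}
$$

*Step 3: the solution.* For $\lambda\in\mathcal I$, solve LASSO using only the columns in $S\cup E$. Let $b$ be its coefficient vector on $E$. Its residual is

$$
e=\lambda X_SG_{SS}^{-1}v+P^\perp\varepsilon-P^\perp X_Eb\qquad\text{for some }\|v\|_\infty\le1.
$$

For $j\in E$, we have $b_j={\rm soft}_\lambda(b_j+x_j'e)$. By Step 2,

$$
b_j+x_j'e=z_j+O\big(m^{-1/10+o(1)}(1+\|b\|_\infty)\big).
$$

This first gives $\|b\|_\infty=O(\sqrt L)$, and then

$$
b_j={\rm soft}_\lambda(\zeta_j+\delta_j)\ \text{ with }|\delta_j|\le2\delta,\qquad \|b\|_\infty\le\sqrt L-\lambda_-.\tag{9}
$$

Now take $j\notin S\cup E$. If $j\in S^+$, then (A2), (7) and (8) give $|x_j'e|\le(1-\gamma)\lambda+o(\sqrt L)<\lambda$. Otherwise,

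$$
|x_j'e|\le u+2\|b\|_\infty+o(1)\le\lambda_--1+o(1)<\lambda.
$$

So the restricted solution is the full LASSO solution.

For $\lambda\ge\sqrt L$, use only the columns in $S$. The bound on $S^+$ is unchanged. For the other $j\notin S$, (8) gives $|x_j'e|\le\sqrt L-L^{-1/2}+C\lambda\sqrt s/K<\lambda$. This proves part 1.

For part 2, the vector $\tilde\beta-G_{SS}^{-1}X_S'X_Eb-\lambda d$ has the signs of $\beta_S$, by (A3), (7) and (8). It therefore solves the optimality conditions on $S$, and $P\hat\mu_\lambda=w_\lambda$.

Finally, only $O_P(K)$ of the $|\zeta_j|$ exceed $\lambda_--2\delta$. The expected number of pairs of these within $4\delta$ of each other is $O(K^2\sqrt L\,\delta)=o(1)$. Part 3 now follows from (9), Step 2 and $f_\lambda=P^\perp X_Eb$. ∎

We next express the contribution of the false variables through a random walk. Write

$$
F=\|f_\lambda\|^2,\qquad M=\varepsilon'f_\lambda-\tau V_\lambda,\qquad \nu=\nu(\lambda),\qquad \omega=N+\nu .
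$$

**Lemma 4.** *There is a process $W$ such that, uniformly on $\mathcal I$,*

$$
V_\lambda=\nu+o_P(\omega),\qquad F=\frac{2\nu}L+o_P\Big(\frac\omega L\Big),\qquad M=W(\nu)+O_P(1)+o_P\Big(\frac\omega L\Big).
$$

*The process $W(Nt)/\sqrt N$ converges weakly, uniformly on bounded intervals, to a standard Brownian motion $B(t)$. Moreover,*

$$
\sup_{0\le t\le K/N}\frac{|W(Nt)|}{\sqrt N(1+t)^{3/4}}=O_P(1).
$$

*The same holds with $N$ replaced by any sequence that tends to infinity and is $o(K)$.*

*Proof.* The variables $U_j=\nu(|\zeta_j|)$ are independent and uniform on $(0,m-s)$. For $i=0,1,2$, put

$$
T_i(x)=\frac1{i!}\sum_{j:\,U_j<x}\log^i(x/U_j).
$$

Each $T_i$ is non-decreasing, with mean $x$ and variance at most $6x$. Apply Chebyshev's inequality at the points $\epsilon N(1+\epsilon)^l$, $l\ge0$, and then let $\epsilon\to0$. This gives $T_i(x)=x+o_P(N+x)$ uniformly for $x\le K$.

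Let $W=T_1-T_0$. By Rényi's representation, the variables $E_i=i\log(U_{(i+1)}/U_{(i)})$ are independent standard exponentials. Put $W_j=\sum_{i\le j}(E_i-1)$. When $T_0(x)=j\ge1$, we have $W_{j-1}-1\le W(x)\le W_j$. Donsker's theorem gives the Brownian limit. Kolmogorov's inequality on dyadic blocks gives the weighted bound.

The normal hazard rate satisfies

$$
-(\log\nu)'(x)=x+(1+o(1))/x\qquad(x\to\infty).\tag{10}
$$

By (8), all positive $\Delta_j$ are $o(\sqrt L)$. For these indices,

$$
\log(\nu/U_j)=\lambda\Delta_j+\Delta_j^2/2+(1+o(1))\Delta_j/\sqrt L .
$$

In particular, $\Delta_j=(1+o(1))\log(\nu/U_j)/\sqrt L$. Summing gives

$$
\sum_j\Delta_j^2=(2+o(1))\frac{T_2}L,\qquad \sum_j|\zeta_j|\Delta_j=T_1+\frac{T_2-T_1+o(T_1+T_2)}L,
$$

where each $T_i$ is evaluated at $\nu$. Lemma 3 and (A4) complete the proof. ∎

The contribution of the true variables is nearly deterministic.

**Lemma 5.** *Let $\kappa$ be the parameter of $Q^{\rm sca}$. Uniformly on $\mathcal I$,*

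$$
\frac{r_\lambda}r=1+o_P(1),\qquad \frac{\alpha_\lambda-1}{\alpha-1}=1+o_P(1),\qquad \theta_\lambda=\theta+\frac{s(\alpha-1)^2}L+o_P(1+\kappa).
$$

*Proof.* The vector $w_\lambda-\bar\mu=P\varepsilon+(\sqrt L-\lambda)q$ has norm $o_P(\sqrt{sL})$. The first two claims follow from (2).

Let $\Pi$ project orthogonally to $q$. Then $r_\lambda^2\theta_\lambda=\|q\|^2\|\Pi Py\|^2$ and $r^2\theta=\|q\|^2\|\Pi\mu\|^2$. The noncentral chi-square variable $\|\Pi Py\|^2$ has mean $\|\Pi\mu\|^2+s-1$, and its variance is at most four times its mean. Hence, with $x=\theta+s\|q\|^2/r^2$,

$$
\theta_\lambda=(1+o_P(1))\{x+O_P(\sqrt{x/L})\}.
$$

Since $\|q\|^2/r^2=\theta/r^2+(\alpha-1)^2/L$, we have $x=\theta\{1+O(1/L)\}+s(\alpha-1)^2/L\le C\kappa$. ∎

### 3.3. Large regularization parameters

**Lemma 6.** *W.h.p., $Q(\lambda)\ge Q(\sqrt L)$ for all $\lambda\ge\sqrt L$.*

*Proof.* Put $\lambda_0=\sqrt L$. By Lemma 3, the active set is contained in $S$. Let $j=s-k_\lambda$, and let $\ell_\lambda$ be the distance from $Py$ to the fit used in $Q$. The residual sum of squares increases from $\lambda_0$ to $\lambda$ by $\Gamma=\ell_\lambda^2-\ell_{\lambda_0}^2\ge0$.

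We claim that $\Gamma\ge cjL$. If $j\ge1$, then $\lambda>(1+\gamma)\lambda_0$. On $[\lambda_0,(1+\gamma)\lambda_0]$, the ratio $\ell_\lambda^2/\lambda^2$ equals $\|q\|^2$ or $\theta_\lambda$, and it is non-decreasing by Lemma 1. Thus $\Gamma\ge\{1-(1+\gamma)^{-2}\}\ell_\lambda^2$. Moreover, $j$ coefficients of the fit vanish, while every coordinate of $\tilde\beta$ has size at least $c\sqrt L$. So $\ell_\lambda^2\ge cjL$, which proves the claim.

For plain LASSO, the criterion increases by $\Gamma-2\tau j\ge0$.

With scaling, $\|\hat\mu_\lambda\|\le r_{\lambda_0}$, and $y'\hat\mu_\lambda/\|\hat\mu_\lambda\|=(p_{\lambda_0}^2-\Gamma)^{1/2}\ge p_{\lambda_0}-\Gamma/r_{\lambda_0}$. Hence $\hat\alpha_\lambda\ge\alpha_{\lambda_0}-\Gamma/r_{\lambda_0}^2$, and

$$
Q^{\rm sca}(\lambda)-Q^{\rm sca}(\lambda_0)\ge\Gamma(1-2\tau s/r_{\lambda_0}^2)-2\tau\alpha_{\lambda_0}j .
$$

This bound also holds when $\hat\mu_\lambda=0$. Its right side is non-negative w.h.p., by (2), Lemma 5 and the claim. ∎

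### 3.4. Limit law of the number of false variables

**Theorem 1.** *Assume (A1)–(A4), and take either criterion. W.h.p., the selected model contains $S$. If $\sqrt N/\Lambda\to\pi_1$ and $b_1N/\Lambda\to\pi_2$, then*

$$
\frac VN\ \xrightarrow{\ d\ }\ \operatorname*{argmax}_{t>0}\ \big\{\pi_1B(t)+(1-\pi_1)\log t-\pi_2t-(1-\pi_2)t^2\big\}.
$$

*Whether or not these ratios converge, $V/N$ and $N/V$ are bounded in probability.*

*Proof.* We have $Q(\sqrt L)\le\|\varepsilon\|^2+O_P(sL)$. By Lemmas 2 and 6, it suffices to minimize over $\mathcal I$ and to show that the endpoint $\sqrt L$ is not a minimizer. The minimum over $\mathcal I$ is attained, because $Q$ is lower semicontinuous there.

We use the coordinate $t=\nu/N$. It ranges over $[t_0,K/N]$, where $t_0=\nu(\sqrt L)/N$. By (4), $t_0\to0$, $K/N\to\infty$ and $\log(1/t_0)=o(\Lambda)$.

*Step 1: an exact decomposition.* Up to terms that do not depend on $\lambda$, both $-Q^{\rm las}/2$ and $-Q^{\rm sca}/(2\alpha)$ have the form $D+\varrho Z$. For plain LASSO, Lemma 3 gives

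$$
D=-\lambda^2\|q\|^2/2,\qquad \varrho=1,\qquad Z=M-F/2 .
$$

For scaling, put $s'=\tau(s-1)$ and $a_\lambda=\alpha_\lambda-s'/r_\lambda^2$. Substitute

$$
\|\hat\mu_\lambda\|^2=r_\lambda^2+F,\qquad y'\hat\mu_\lambda-\tau(k_\lambda-1)=a_\lambda r_\lambda^2+M
$$

into (1). This gives

$$
D=\frac{p_\lambda^2-2s'\alpha_\lambda}{2\alpha},\qquad \varrho=\frac{r_\lambda^2}{r_\lambda^2+F},
$$

$$
\alpha Z=a_\lambda M-\frac F2\Big(a_\lambda^2-\frac{s'^2}{r_\lambda^4}\Big)+\frac{M^2-2s'\tau V_\lambda-\tau^2V_\lambda^2}{2r_\lambda^2}.
$$

*Step 2: expansion.* For scaling, Lemma 1 gives

$$
-\frac1\lambda\frac{dD}{d\lambda}=\frac{a_\lambda\theta_\lambda}{\alpha}+\frac{s'\alpha_\lambda(\alpha_\lambda-1)}{\alpha\lambda^2}.
$$

Here $s'/r_\lambda^2=O_P(1/L)$, so $a_\lambda=\alpha+o_P(1)$. By Lemma 5 and (10), both criteria satisfy

$$
\frac{dD}{d\log t}=\kappa+o_P(1+\kappa).\tag{11}
$$

Lemma 4 implies $M=o_P(\omega)$. Substituting that lemma into $Z$ gives

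$$
Z=W(\nu)-b_1\nu-b_2\nu^2+o_P\big(\sqrt N(1+t)^{3/4}+b_1\omega+b_2\omega^2\big).\tag{12}
$$

Both expansions are uniform on $\mathcal I$. For scaling, (4) gives $N\le Cr^2$, so $\varrho=1+O_P(1/L)$ when $t$ is bounded.

Put $Y_m(t)=\{D(t)-D(1)+\varrho Z\}/\Lambda$. By (11), (12) and Lemma 4, $Y_m$ converges weakly to the process $Y$ in the theorem, uniformly on compact subsets of $(0,\infty)$.

*Step 3: large $t$.* For $t\ge1$, we have $b_1\nu+b_2\nu^2\ge\Lambda t\ge\sqrt N\,t$. Take a large constant $t_1$. By (12) and the weighted bound on $W$, with limiting probability as close to one as desired,

$$
Z\le-\tfrac12(b_1\nu+b_2\nu^2)\qquad\text{for all }t\ge t_1.
$$

If $\varrho\ge1/2$, this gives $\varrho Z\le-\Lambda t/4$. Otherwise we are in the scaled case, and $\varrho\ge r_\lambda^2/(2F)\ge cr^2L/\nu$. Then $\varrho Z\le-cL\nu$. This is again at most $-\Lambda t/4$, because $\Lambda/N=b_1+b_2N\le C$.

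With (11), we obtain $Y_m(t)\le2\log t-t/4$ for $t\ge t_1$. Since $Y_m(1)=O_P(1)$, the maximizers are bounded in probability.

*Step 4: small $t$.* W.h.p., the right side of (11) is at least $\kappa/2-1$. So, for $t_0\le t\le1$,

$$
Y_m(t)\le\frac{\kappa}{2\Lambda}\log t+\frac{W(Nt)}\Lambda+o_P(1).
$$

If $\pi_1<1$, the logarithmic term keeps the maximizers away from zero. If $\pi_1=1$, the supremum over $t\le\epsilon$ is asymptotically bounded by $\sup_{t\le\epsilon}B(t)$. This tends to zero with $\epsilon$, whereas $\sup Y>0$ almost surely. Again the maximizers stay away from zero. In particular, $\sqrt L$ is not a minimizer of $Q$.

*Step 5: conclusion.* The maximizer of $Y$ is unique. This follows from strict concavity if $\pi_1=0$, and from [16, Lemma 2.6] otherwise. The argmax theorem [17, Theorem 3.2.2] now gives the stated limit for $\nu(\hat\lambda)/N$. By Lemma 4, $V/N$ has the same limit, and Lemma 3 shows that $S$ is selected. The last claim follows by taking subsequences. ∎

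We add two remarks.

- In effect, the criterion maximizes $B(v)+\kappa\log v-b_1v-b_2v^2$ over the number $v$ of false variables. The logarithm is the bias saved by lowering $\lambda$. The linear term is small because each false variable lowers the LASSO residual sum by almost exactly its penalty on average. The quadratic term comes from the last term of (1).
- The law depends on $X$ and $\beta$ only through $m$, $G_{SS}$ and $\beta_S$. Correlations involving the false variables do not enter.

## 4. Examples

### 4.1. A bounded number of true variables

Define

$$
\xi=\operatorname*{argmax}_{t>0}\{B(t)-t\},\qquad \chi=\operatorname*{argmax}_{t>0}\{B(t)-t^2\}.
$$

The variable $\chi$ is the one-sided version of Chernoff's variable in cube root asymptotics [16].

To isolate the effect of bias removal, we also consider the constant multiplier $\alpha$. Its SURE criterion is $Q^\alpha(\lambda)=\|y-\alpha\hat\mu_\lambda\|^2+2\tau\alpha k_\lambda$. By the loss of a method, we mean the squared distance from its selected fit to $\mu$.

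**Corollary 1.** *Assume (A1)–(A4), and let $s$ be bounded. Then the following limits hold in distribution.*

| Criterion | False variables | Loss |
|---|---|---|
| $Q^{\rm las}$ | $V/L^2\to\xi$ | ${\rm loss}/L-\lVert q\rVert^2\to2\xi$ |
| $Q^\alpha$ | $\alpha^2V/L^2\to\xi$ | ${\rm loss}/L-\theta\to2\xi$ |
| $Q^{\rm sca}$, $\lVert\mu\rVert^2\ll L^3$ | $V/(2\mu'\bar\mu)^{2/3}\to\chi$ | ${\rm loss}/L-\theta\to0$ |
| $Q^{\rm sca}$, $\lVert\mu\rVert^2\gg L^3$ | $V/L^2\to\xi$ | ${\rm loss}/L-\theta\to2\xi$ |

*Proof.* Since $\kappa$ is bounded, $\pi_1=1$. In the first and fourth rows, (3) gives $N\sim L^2$ and $\pi_2=1$. In the third, it gives $N\sim b_2^{-2/3}$ and $\pi_2=0$. Theorem 1 gives these three laws of $V$.

For the second row, on $\mathcal I$ we have

$$
-\frac{Q^\alpha}{2\alpha}={\rm const}-\frac{\|Py-\alpha w_\lambda\|^2}{2\alpha}+M-\frac{\alpha F}2 .
$$

Since $\|Py-\alpha w_\lambda\|=O_P(\sqrt L)$, the middle term has derivative $O_P(1)$ in $\log\nu$. It therefore varies by only $O_P(\log L)$ over $\mathcal I$.

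Lemma 2 excludes $\lambda\le\lambda_-$. For $\lambda\ge\lambda_0=\sqrt L$, monotonicity of the scaled residual sum, Lemma 5 and (2) give

$$
Q^\alpha(\lambda)\ge Q^\alpha(\lambda_0)-2\tau\alpha s-(\alpha-\alpha_{\lambda_0})^2r_{\lambda_0}^2=Q^\alpha(\lambda_0)-o_P(L).
$$

The proof of Theorem 1 now applies with $N=L^2/\alpha^2$, $\Lambda=L/\alpha$ and limit process $B(t)-t$.

We turn to the losses. For $a=1$ or $a=\alpha$, the loss is

$$
\|aw_\lambda-\mu\|^2+a^2F=\|a\bar\mu-\mu\|^2+2a^2V/L+o_P(L).
$$

This gives the first two rows. The fit $\hat\alpha_\lambda\hat\mu_\lambda$ is the projection of $y$ on $\hat\mu_\lambda$, so its loss is

$$
\Big\{\|\mu\|^2-\frac{(\mu'w_\lambda)^2}{r_\lambda^2}\Big\}+\frac{(\mu'w_\lambda)^2F}{r_\lambda^2(r_\lambda^2+F)}+\frac{(\varepsilon'\hat\mu_\lambda)^2}{r_\lambda^2+F}.
$$

At $\hat\lambda$, these terms are $L\theta+o_P(L)$, $(2+o_P(1))\alpha^2V/L$ and $O_P(1+N^2/r^2)$. The last is $o_P(L)$ in both regimes. Also, $V=o_P(L^2)$ in the third row, and $\alpha\to1$ in the fourth. ∎

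Under scaling, a stronger signal thus produces more false variables, because it weakens the quadratic penalty in (1).

For $s=1$, we have $\theta=0$, so scaling removes all of the bias. Even then, a strong signal brings order $L^2$ false variables and a loss of order $L$. The classical setting, with fixed coefficients and columns of length $\sqrt n$, has $\|\mu\|^2\asymp n\ge m$. It belongs to the last row.

### 4.2. Many true variables

**Corollary 2.** *Assume (A1)–(A4) and $s/L\to\infty$. Plain LASSO has $V=(1+o_P(1))L\|q\|^2$. If also $\liminf\theta/s>0$, then LASSO with scaling has*

$$
V=(1+o_P(1))\times
\begin{cases}
\sqrt{\theta\,\mu'\bar\mu}, & \|\mu\|^2\ll sL^2,\\[2pt]
L\theta, & \|\mu\|^2\gg sL^2.
\end{cases}
$$

*Proof.* We have $\kappa\asymp s$, and (4) gives $N\le CsL$. Hence $\pi_1=0$. For plain LASSO, $\pi_2=1$ and $N\sim L\|q\|^2$. The maximizer of $\log t-t$ is $1$.

For scaling, $\kappa\sim\theta$. In the first case, $\pi_2=0$ and $N\sim\sqrt{2\theta\mu'\bar\mu}$, and the maximizer of $\log t-t^2$ is $1/\sqrt2$. In the second case, $\pi_2=1$ and $N\sim L\theta$. ∎

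For coefficients of order $\sqrt L$, the count falls from order $sL$ to order $s\sqrt L$. For strong signals, it is multiplied by $\theta/\|q\|^2$, which is the fraction of squared bias that scaling leaves. In this regime, the explanation by bias in [1] is quantitatively right. If the true columns are orthonormal, the fraction is asymptotically $1-\|\beta\|_1^2/(s\|\beta\|^2)$.

### 4.3. False discovery proportion

**Corollary 3.** *Assume (A1)–(A4). For both criteria, the probability of selecting exactly $S$ tends to zero. For plain LASSO, $V/(s+V)\to1$ in probability. With scaling, $V/(s+V)\to0$ in probability if and only if*

$$
s/L^2\to\infty,\qquad \alpha\to1,\qquad L\theta/s\to0 .
$$

*Proof.* We always have $N\to\infty$, and plain LASSO has $N\ge L\|q\|^2\ge csL$. Theorem 1 gives the first two claims.

With scaling, the proportion tends to zero exactly when $N=o(s)$. In that case $b_2N^2=o(N/L)$, so (3) gives $N\asymp L^2+\kappa L$. Together with (4), this shows that $N=o(s)$ is equivalent to $L^2+L\theta+s\alpha(\alpha-1)=o(s)$. ∎

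For example, the three conditions hold for $s\gg L^2$ orthonormal true columns whose coefficients share one magnitude much larger than $\sqrt L$. There, a single scalar changes the limiting false discovery proportion from one to zero.

## 5. Conclusions and future works

We obtained the limit law of the number of false variables selected by SURE, for LASSO with and without Hagiwara's scaling. The law separates two effects of scaling. Bias removal matters when there are many true variables. The overshoot of $\hat\alpha$ adds a quadratic penalty, which lowers the order of the count at moderate signals and fades at strong ones. Neither effect yields exact recovery, although the true model lies on the path.

The results are asymptotic in $\log m$, and we have not examined their accuracy at small $m$. The proofs use bounded eigenvalues and $s=m^{o(1)}$. Designs with $m\gg n$, polynomial sparsity, and highly correlated dictionaries such as the Gaussian basis of [1] remain to be studied.
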